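# Relaxation-Assisted Stochastic Optimization for Hawkes Processes with Any Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum likelihood learning of multi-agent Hawkes processes, in which the agents share impact functions but have their own exogenous intensities. We give a stochastic algorithm that runs for $\widetilde O(1/\sqrt\varepsilon)$ epochs. Its total negative log-likelihood exceeds that of any model with $k$ nonzero impact coefficients by at most $\varepsilon(k+1)$, simultaneously for all $k$. The exogenous intensities of the competing model are unrestricted and do not enter the bound. The guarantee holds for every data set, with no lower bound on the intensity, condition number or restricted eigenvalue assumption. A sparse impact network can thus be fitted, to an accuracy matching its own size, in nearly linear time, however many agents there are.

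## 1. Introduction

A retailer's log may contain millions of customers with a few purchases each. Every customer has private tastes, while the influence of one product on another is common to all and usually sparse. Xu, Chen and Carin (2018) describe such data by a multi-agent Hawkes process. They identify two obstacles to learning it: the likelihood is expensive to optimize, and the number $D$ of parameters grows with the number of agents. Their remedy is event-level stochastic optimization, with agents superposed to reduce $D$. Superposition changes the objective, however, and the number of epochs required is not bounded.

We ask whether the original likelihood can be optimized without paying for the agents. Suppose there are $n$ events and $k$ relevant impact coefficients. The natural tolerance on the total log-likelihood is of order $k$, the scale of a likelihood ratio statistic with $k$ degrees of freedom. When sequences are short, there can be order $n$ nonzero exogenous intensities. The guarantee for EM then requires about $n/k$ epochs. Even an error bound of $\min(n,D)/t^2$ after $t$ epochs would require $\sqrt{n/k}$.

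We prove an error bound of $\widetilde O((k+1)/t^2)$, so polylogarithmically many epochs suffice. The main device is a nonconvex relaxation of the dual problem, which lets each impact constraint be exceeded by a fraction of its largest term. A competitor pays for this only on its support. The constraints belonging to the agents are kept exact, by exchanging dual mass between pairs of events.

## 2. Fitting Multi-Agent Hawkes Processes

### 2.1 The model

There are $M$ agents and $C$ entities, observed on $[0,T]$. Agent $m$ has events $(t_i^m,c_i^m)$ and intensities
$$\lambda_c^m(t)=\mu_c^m+\sum_{t_i^m<t}\sum_{l=1}^L a_{cc_i^ml}\,g_l(t-t_i^m).$$
The kernels $g_l\ge0$ are given. The $D=C(M+CL)$ parameters $\theta=(\mu,a)$ are nonnegative.

### 2.2 Maximum likelihood estimation

Number all events $1,\dots,n$, and put those with the same agent and entity into one *group* $E$. The negative log-likelihood has the form
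$$\mathcal L(\theta)=\sum_ET_E\mu_E+b^\top a-\sum_{i=1}^n\log\lambda_i(\theta),\qquad \lambda_i(\theta)=u_i\mu_{E(i)}+x_i^\top a. \tag{1}$$
Here $T_E=T$ and $u_i=1$. The vector $x_i$ holds the kernel sums over the history of event $i$, and $b$ holds the integrated kernels. Parameters appearing in no $\lambda_i$ are set to zero and removed.

We treat (1) for any partition into groups, any $T_E,u_i,b_j>0$, and any matrix $X=(x_{ij})\in\mathbb R_+^{n\times d}$ without zero columns. This also covers weighted $\ell_1$ penalties, which increase $b$. It covers exogenous intensities that are piecewise constant in time, which refine the groups.

Let $s\ge1$ bound the number of nonzero entries in a row of $X$. If each history contains, or is truncated to, at most $J$ events, we can take $s=L\min(J,C)$. An *epoch* is $n$ event-level steps. We take $X$ and $b$ as input and count real arithmetic operations, including elementary functions and uniform random draws.

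### 2.3 Accuracy bounds

For $\theta$ with finite loss, $x_{ij}a_j/\lambda_i(\theta)$ is the probability that coefficient $j$ triggered event $i$. Define
$$\kappa(\theta)=\sum_{j=1}^d\max_i\frac{x_{ij}a_j}{\lambda_i(\theta)}\ \le\ \min\{\|a\|_0,\,n\}.$$
The sum has no term for any exogenous intensity. Put $N=\max\{n,d,1/\varepsilon,N_0\}$ and $\ell=\log N$, where $N_0$ is a sufficiently large absolute constant.

**Theorem 2.1.** *For every instance of (1) and every $\varepsilon\in(0,1]$, Algorithm 3 returns $\hat\theta\ge0$ such that*
$$\mathcal L(\hat\theta)\le\mathcal L(\theta)+\varepsilon\bigl(1+\kappa(\theta)\bigr)\le\mathcal L(\theta)+\varepsilon\bigl(1+\|a\|_0\bigr) \tag{2}$$
*for all $\theta=(\mu,a)\ge0$ with finite loss. In expectation it uses $O(n\ell^{10}/\sqrt\varepsilon)$ event-level steps and $O(ns\ell^{11}/\sqrt\varepsilon)$ operations. The implied constants are absolute.*

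*Proof sketch.* A point of the relaxed dual set certifies (2) (Theorem 3.2). We search for such a point through polylogarithmically many convex local problems. Each either produces a certificate or closes an $\Omega(1/\ell)$ fraction of the remaining dual gap. Each takes $\widetilde O(1/\sqrt\varepsilon)$ epochs (Theorem 3.4). The Supplementary Material contains the full proof.

The output need not be sparse, so (2) does not solve best subset selection.

## 3. Assistance from Relaxation

Rescaling parameters and rows changes neither $\kappa$ nor differences of $\mathcal L$. We therefore assume
$$T_E=b_j=1,\qquad \max\{u_i,\max_jx_{ij}\}=1\ \text{ for every } i.$$

### 3.1 The effects of relaxation on duality

Let $h(r)=r-1-\log r\ge0$, and let $G(y)=\sum_i(1+\log y_i)$ for $y>0$. Expanding $h$ gives
$$\mathcal L(\theta)-G(y)=\sum_ih(y_i\lambda_i)+\sum_E\mu_E\Bigl(1-\sum_{i\in E}u_iy_i\Bigr)+\sum_ja_j\bigl(1-(X^\top y)_j\bigr). \tag{3}$$

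**Definition 3.1.** Let $m_j(y)=\max_ix_{ij}y_i$. For $0\le\gamma\le1/2$, the *$\gamma$-relaxed dual set* is
$$Y_\gamma=\Bigl\{y>0:\ \sum_{i\in E}u_iy_i\le1\ \ \forall E,\qquad (X^\top y)_j\le1+\gamma m_j(y)\ \ \forall j\Bigr\}.$$

The ordinary dual set is $Y_0$. It contains $\mathbf 1/n$ and lies in $(0,1]^n$. Since $m_j(y)\le(X^\top y)_j$, we have $(1-\gamma)Y_\gamma\subseteq Y_0$.

**Theorem 3.2.** *If $y\in Y_\gamma$, then $G(y)\le\mathcal L(\theta)+2\gamma\kappa(\theta)$ for all $\theta$ with finite loss.*

*Proof.* Choose a row $i(j)$ attaining $m_j(y)$, and put
$$q_i=\sum_{j:\,i(j)=i}\frac{x_{ij}a_j}{\lambda_i}\in[0,1]. \tag{4}$$
Then $\sum_iq_i\le\kappa(\theta)$ and $\sum_ja_jm_j(y)=\sum_iq_iy_i\lambda_i$. By (3),
$$\mathcal L(\theta)-G(y)\ge\sum_i\inf_{r>0}\{h(r)-\gamma q_ir\}=\sum_i\log(1-\gamma q_i)\ge-2\gamma\kappa(\theta).\qquad\square$$

It therefore suffices to find a pair with
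$$y\in Y_{\varepsilon/2},\qquad \mathcal L(\hat\theta)\le G(y)+\varepsilon. \tag{5}$$
This certificate can be checked in one pass, without knowing the competitor.

### 3.2 Relaxation-assisted stochastic optimization

**The local problem.** Fix $y\in Y_\gamma$. Write $m_j=m_j(y)$ and choose maximizers $i(j)$. Form $X'$ from $X$ by multiplying each entry $(i(j),j)$ by $1-\gamma$, so that $X'^\top y\le\mathbf 1$. Define
$$B_{ij}=\frac{x'_{ij}y_i}{m_j}\in[0,1],\qquad c_j=\frac1{m_j},\qquad e_i=u_iy_i.$$
We seek multipliers $v$ for the coordinates of $y$ in the set
$$\mathcal K=\Bigl\{v>0:\ \sum_{i\in E}e_iv_i\le1\ \ \forall E\Bigr\}.$$
For $\beta\ge2$ and $\rho>0$ with $\rho d\le1$, the local problem is to minimize over $\mathcal K$
$$F(v)=\sum_i\Bigl[\frac{(v_i-1)^2}2-\log v_i\Bigr]+P(v),\qquad P(v)=\rho\sum_j\exp\bigl(\beta(B^\top v-c)_j\bigr).$$
We have $\nabla P=Bw$, where $w_j(v)=\rho\beta\exp(\beta(B^\top v-c)_j)$. The function $F$ is $1$-strongly convex and attains its minimum $F_*$ at a point $v_*$. Also $\mathbf 1\in\mathcal K$ and $B^\top\mathbf 1\le c$, so $F(\mathbf 1)=P(\mathbf 1)\le\rho d$. We assume that a bound $R\ge F(\mathbf 1)-F_*$ is known.

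**The event-level step.** Given a center $\bar v\in\mathbb R^n$, let
$$Q(v)=F(v)+\tfrac{\beta-1}2\|v-\bar v\|^2,\qquad Q_*=\min_{\mathcal K}Q.$$
At $v\in\mathcal K$, its partial derivatives are
$$\nabla_i=f_i+r_i-1/v_i,\qquad f_i=v_i-1+(\beta-1)(v_i-\bar v_i),\qquad r_i=(Bw(v))_i.$$
Define sampling weights $\omega_i$ and curvatures $H_i$ by
$$\sigma_i=1+f_i^2+\beta(v_i-1)^2+\log_+\frac1{v_i},\qquad \omega_i=8(\sigma_i+r_i),\qquad H_i=\beta+\frac1{\sigma_iv_i^2}.$$
Define partner weights, prices and group slacks by
$$p_i=\frac{e_i^2}{H_i},\qquad \pi_i=\frac{(-\nabla_i)_+}{e_i},\qquad S_E=1-\sum_{i\in E}e_iv_i.$$

> **Algorithm 1: Event-level step**
>
> Draw $i$ with probability proportional to $\omega_i$. Then choose one of two moves by a fair coin.
>
> - *Single move.* If $\nabla_i\ge0$, decrease $v_i$ by $\min\{\nabla_i/(\omega_iH_i),\,v_i/2\}$. Otherwise increase it by $\min\{-\nabla_i/(\omega_iH_i),\,S_{E(i)}/e_i\}$.
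> - *Exchange.* Draw $i'\in E(i)$ with probability proportional to $p_{i'}$. Put $\chi=(\pi_i-\pi_{i'})/(\omega_i/p_i+\omega_{i'}/p_{i'})$. Add $\chi/e_i$ to $v_i$ and subtract $\chi/e_{i'}$ from $v_{i'}$.

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. If $v\in\mathcal K$ and $Q(v)\le F_*+4R$, then Algorithm 1 produces $v^+\in\mathcal K$ with $Q(v^+)\le Q(v)$ and*
$$\mathbb E[Q(v^+)-Q_*]\le\Bigl(1-\frac1{C_0(n+\beta R)}\Bigr)(Q(v)-Q_*).$$

> **Algorithm 2: Accelerated local solver, with tolerance $\xi$**
>
> 1. Set $\tau=1/(2\sqrt{\beta-1})$, $\zeta=\tau\xi/(2\beta)$, $K_0=\lceil\tau^{-1}\log(3R/\xi)\rceil$ and $v^0=z^0=\mathbf 1$.
> 2. For $t=0,\dots,K_0-1$:
>    - Set the center $\bar v=v^t+\tau(1-\tau)(z^t-v^t)$.
>    - Starting at $v^t$, run $\lceil C_0(n+\beta R)\log(4RK_0/(\zeta\xi))\rceil$ steps of Algorithm 1 to get $v^{t+1}$.
>    - Define $z^{t+1}$ by $v^{t+1}=(1-\tau)v^t+\tau z^{t+1}$.
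> 3. Return $v^{K_0}$.

**Theorem 3.4.** *For $0<\xi\le\min(R,1/2)$, Algorithm 2 returns $v\in\mathcal K$ satisfying $F(v)\le F_*+\xi$ with probability at least $1-\xi$. Its number of steps is*
$$O\Bigl(\sqrt\beta\,(n+\beta R)\log^2\frac{\beta(1+R)}\xi\Bigr).$$

**The complete method.** We tighten the relaxation gradually, which keeps $\beta R=\widetilde O(n)$. Set
$$\rho=N^{-4},\qquad \Lambda=24\log(8n/\rho^2),\qquad K=\lceil640\Lambda\ell\rceil.$$

> **Algorithm 3: Relaxation-assisted stochastic optimization**
>
> Start with $y=\mathbf 1/n$. For each stage $\eta=1/4,1/8,\dots$:
>
> 1. Set $\beta=(K/\eta)\log(2n/\rho)$, $R=60\eta n\ell$ and $\xi=\rho^2/(2n\beta^2)$.
> 2. For the $K$ rounds $\gamma=\eta,\ \eta+\eta/K,\ \dots,\ 2\eta-\eta/K$:
>    - Apply Algorithm 2 to the local problem at $(y,\gamma)$, obtaining $v$.
>    - Set $\hat a_j=w_j(v)/m_j+\rho$. Choose $\hat\mu$ to minimize $\mathcal L(\cdot,\hat a)$ within $\rho$.
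>    - If $\mathcal L(\hat\theta)\le G(y)+\varepsilon$, go to line 3.
>    - Otherwise replace each $y_i$ by $(1-\rho)y_i(1+v_i)/2+\rho/n$.
> 3. If no round passed the test, or $y\notin Y_{2\eta}$, restart the whole algorithm.
> 4. If $\eta\le\varepsilon/4$, return $\hat\theta$. Otherwise replace $y$ by $(1-2\eta)y$.

### 3.3 The cost of a step

One move can change every $r_i$, so these numbers are not stored. Instead, we use the fact that the weights $\sigma_i+\sum_jB_{ij}w_j$ are a superposition of $n+d$ sources.

Keep a binary sum tree with leaf weights $\sigma_i$ for events and $w_j\sum_iB_{ij}$ for columns. If column $j$ is drawn, draw $i$ proportionally to the fixed numbers $B_{ij}$. This gives exactly the required distribution. One more tree per group samples partners.

A move evaluates at most two values $r_i$ and changes at most $2s$ values $w_j$. It therefore costs $O(s\ell)$ operations. Rebuilding the trees when the center changes costs $O(ns)$.

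The minimization over $\mu$ separates into one convex problem per group, with a minimizer in $[0,n]$. Bisect to length $\rho/n$ and take the right endpoint. The derivative is at most $1$, so the total loss is at most $\rho$. This costs $O(ns+n\ell)$ operations.

## 4. Related Work

### 4.1 Optimizing Hawkes and Poisson likelihoods

The model and the event-level viewpoint come from Xu et al. (2018). Their risk bound is an empirical risk minimization bound that assumes an intensity floor, and we do not use it. Nickel and Le (2020) and Raza and Smith (2026) reduce the cost of one likelihood evaluation.

EM has total error $O(n\log D/t)$ after $t$ epochs; see Tsai et al. (2024) for a comparison of rates and Chu and Li (2026) for a recent analysis. Tsai et al. reach per-event error $\delta$ with $\widetilde O(D/\delta^2)$ stochastic gradients, and name acceleration and variance reduction as open directions. He et al. (2016) use a saddle-point formulation. Criado et al. (2022) reach total error $\Delta$ in $\widetilde O(n/\Delta)$ passes for the dual problem and $\widetilde O(n^2/\Delta)$ for the likelihood.

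The closest method is the dual coordinate ascent of Bompaire et al. (2018). It requires a strongly convex penalty, and its rate depends on the features and the dual optimum. The closest type of conclusion is that of Agarwal et al. (2012), who reach sparse statistical precision under restricted strong convexity and smoothness. Theorem 2.1 needs neither property and leaves all exogenous parameters uncharged.

### 4.2 Relaxations and coordinate methods

Several ingredients have precedents:

- Exceeding a constraint by one item is familiar from scheduling (Lenstra et al., 1990).
- Freezing the maximizers $i(j)$ is a convex–concave step (Yuille and Rangarajan, 2003).
- Exponential penalties and coupled sampling appear in packing solvers (Koufogiannakis and Young, 2014; Allen-Zhu and Orecchia, 2019).
- Adaptive dual sampling appears in Csiba et al. (2015), and random pair updates under a linear constraint in Necoara et al. (2017).
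- Algorithm 2 is an accelerated proximal point method (Güler, 1992; Lin et al., 2015).

To our knowledge, the sparse certificate, the geometric progress on the nonconvex sets $Y_\gamma$, and the contraction in Theorem 3.3 are new.

## 5. Applications

### 5.1 Agreement with the exact estimator

**Corollary 5.1.** *Let $\theta^\star$ minimize (1), possibly with an $\ell_1$ penalty included in $b$. If it has $k$ nonzero impact coefficients, then*
$$\frac1n\sum_ih\Bigl(\frac{\lambda_i(\hat\theta)}{\lambda_i(\theta^\star)}\Bigr)\le\frac{\varepsilon(k+1)}n.$$

*Proof.* By the optimality conditions, $y_i=1/\lambda_i(\theta^\star)$ defines a point of $Y_0$ with $G(y)=\mathcal L(\theta^\star)$. Apply (3) to $\hat\theta$ and use (2). $\square$

### 5.2 A cold-start example

Let each of $M\ge32$ agents buy item 1 at time $t_1$ and item 2 later. Take $g_1\equiv1$, and choose $t_1$ so that $T/(T-t_1)=1+\delta$ with $\delta=32/M$. After rescaling, the loss for item 2 is
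$$a+\sum_m\bigl[\mu_m-\log(\mu_m+(1+\delta)a/M)\bigr].$$
It is minimized at $a=M$, $\mu=0$.

Start EM at $a=M/2$, $\mu_m=1/2$. Each epoch preserves $a+M\mu_m=M$ and multiplies $a/(M\mu_m)$ by $1+\delta$. Thus $\mu_m\ge1/4$ for the first $M/32$ epochs, during which the excess loss is
$$-M\log\Bigl(1-\frac{\mu_m\delta}{1+\delta}\Bigr)\ge4.$$
Algorithm 3 with $\varepsilon=1$ has excess loss at most $2$ after polylogarithmically many epochs.

## 6. Conclusions

The multi-agent Hawkes likelihood can be optimized in nearly linear time to an accuracy set by the sparsity of the shared network alone, without merging agents. The result concerns optimization, and does not remove any statistical bias that maximum likelihood has on short sequences. The logarithmic factors are large and unoptimized, and we make no claim about empirical speed.

## 7. Supplementary Material

### 7.1 Proof of Theorem 2.1

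We use Theorem 3.4, which is proved independently below. Any returned pair satisfies (5), so (2) follows from Theorem 3.2. It remains to bound the running time.

We show that no restart occurs if every call to Algorithm 2 succeeds. Throughout, $\eta>\varepsilon/8$. Also $y_i\ge\rho/(4n)$: the initial point and every round update have $y_i\ge\rho/n$, and the product of all stage factors $1-2\eta$ exceeds $1/4$.

Define the *deficit* in stage $\eta$ by
$$\operatorname{def}(y)=\sup_{Y_{2\eta}}G-G(y).$$

**Step 1: each stage starts in $Y_0$ with deficit at most $R/3$.** In the first stage, $Y_{1/2}\subseteq(0,2]^n$ gives $\operatorname{def}(\mathbf 1/n)\le n\log(2n)\le R/3$.

For a later stage $\eta$, the preceding stage ended with $y\in Y_{4\eta}$ and $\mathcal L(\hat\theta)\le G(y)+\varepsilon$. Theorem 3.2 and $\kappa\le n$ give
$$\sup_{Y_{2\eta}}G\le G(y)+\varepsilon+4\eta n.$$
The new point $(1-4\eta)y$ lies in $Y_0$ and has value at least $G(y)-8\eta n$. Its deficit is at most $20\eta n\le R/3$.

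Now consider a round that starts with $y\in Y_\gamma$ and $\operatorname{def}(y)\le R/3$.

**Step 2: feasibility and validity of $R$.** Suppose $v\in\mathcal K$ and $F(v)\le1$. Since $(v_i-1)^2/2-\log v_i\ge-1/2$, we have $P(v)\le2n$. Hence $B^\top v\le c+(\eta/K)\mathbf 1$.

Put $\tilde y_i=y_i(1+v_i)/2$. This point satisfies the group constraints, and $m_j(\tilde y)\ge m_j/2$. Therefore
$$(X^\top\tilde y)_j\le1+\frac{\eta m_j}{2K}+\gamma x_{i(j)j}\tilde y_{i(j)}\le1+\Bigl(\gamma+\frac\eta K\Bigr)m_j(\tilde y),$$
so $\tilde y\in Y_{\gamma+\eta/K}\subseteq Y_{2\eta}$. The update $y^+=(1-\rho)\tilde y+\rho\mathbf 1/n$ also lies in $Y_{\gamma+\eta/K}$, because $\mathbf 1/n\in Y_0$ and $m_j(y^+)\ge(1-\rho)m_j(\tilde y)$.

Concavity of the logarithm gives
$$G(\tilde y)-G(y)\ge-\tfrac12F(v),\qquad G(y^+)-G(y)\ge-\tfrac12F(v)-2\rho n. \tag{6}$$
Taking $v=v_*$ shows $-F_*\le2R/3$, and so $F(\mathbf 1)-F_*\le R$. Theorem 3.4 therefore applies. A successful output has $F(v)\le\rho d+\xi\le1$, so the conclusions of this step hold for it.

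**Step 3: a primal point.** Define
$$\psi(r)=\sup_{x>0}\{\log x-(x-1)^2/2-(x-1)r\}.$$
Take $x=1+(1-r)/(3\max(1,r))$ and use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. This gives $\psi(r)\ge(r-1)^2/(6\max(1,r))$. We also have $h(r)\le(r-1)^2/r$ for all $r>0$, and $h(r)\le\log(1/r)$ for $r\le1$. Consequently,
$$\psi(r)\ge\tfrac1{24}\ \ \bigl(r\le\tfrac12\bigr),\qquad r\le2+24\psi(r),\qquad h(r)\le\Lambda\psi(r)\ \ \bigl(r\ge\tfrac{\rho^2}{8n}\bigr). \tag{7}$$

Let $\lambda_i'$ and $\mathcal L'$ be defined with $X'$ in place of $X$. Set
$$\begin{aligned}\Psi(\theta)&=\sum_i\psi(y_i\lambda_i')+\sum_E\mu_E\Bigl(1-\sum_{i\in E}e_i\Bigr)+\sum_ja_j\bigl(1-(X'^\top y)_j\bigr)\\&=\|\theta\|_1+\sum_i\sup_{x>0}\{\log x-(x-1)^2/2-xy_i\lambda_i'\}.\end{aligned}$$
Every term in the first line is nonnegative.

Let $\mu_*\ge0$ be the Lagrange multipliers of the group constraints at $v_*$, and let $a_{*j}=w_j(v_*)/m_j$. At $(\mu_*,a_*)$, stationarity says that the suprema in the second line are attained at $v_*$. Complementary slackness and $e^z(1-z)\le1$ then give
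$$\Psi(\mu_*,a_*)=-F_*+P(v_*)+w(v_*)^\top(c-B^\top v_*)\le-F_*+\rho d.$$

Obtain $\theta^\circ$ by adding $\rho$ to every coordinate of $(\mu_*,a_*)$, and write $\Psi=\Psi(\theta^\circ)$. The second line of the definition shows
$$\Psi\le-F_*+3\rho N. \tag{8}$$
The row normalization gives $y_i\lambda_i'(\theta^\circ)\ge\rho^2/(8n)$. By (7) and identity (3) for $X'$, we get $\mathcal L'(\theta^\circ)\le G(y)+\Lambda\Psi$.

Let $q_i$ be as in (4) at $\theta^\circ$. Then $\lambda_i'=(1-\gamma q_i)\lambda_i$, and hence
$$\mathcal L(\theta^\circ)+\gamma\sum_iq_i\le G(y)+\Lambda\Psi. \tag{9}$$

**Step 4: bounding $\kappa(\theta^\circ)$.** Assign each column to a row attaining its maximum in the definition of $\kappa(\theta^\circ)$. The columns assigned to one row contribute at most $1$ in total. By (7), at most $24\Psi$ rows have $y_i\lambda_i'<1/2$. A column assigned to any other row contributes at most $2a_j^\circ m_j$. Moreover, $\lambda_i\le2\lambda_i'$ and (7) give
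$$\sum_ja_j^\circ m_j=\sum_iq_iy_i\lambda_i\le4\sum_iq_i+48\Psi.$$
It follows that
$$\kappa(\theta^\circ)\le8\sum_iq_i+120\Psi. \tag{10}$$

**Step 5: a failed test forces progress.** By strong convexity, $\beta\|v-v_*\|_1\le\beta\sqrt{2n\xi}=\rho$. Each $\hat a_j$ is thus within a factor $e^{\pm\rho}$ of $a_j^\circ$. By (7) and (8), $\|\theta^\circ\|_1\le2n+24\Psi=O(n\ell)$. Therefore
$$\mathcal L(\hat\theta)\le\mathcal L(\mu^\circ,\hat a)+\rho\le\mathcal L(\theta^\circ)+\rho\bigl(1+n+2\|\theta^\circ\|_1\bigr)\le\mathcal L(\theta^\circ)+\varepsilon/2.$$

Suppose the test fails. Then $\mathcal L(\theta^\circ)>G(y)+\varepsilon/2$, and (9) yields
$$\Lambda\Psi\ge\varepsilon/2,\qquad \gamma\sum_iq_i\le\Lambda\Psi.$$
Combine Theorem 3.2 with (9) and (10), using $\eta\le\gamma$ and $\eta\le1/4$:
$$\operatorname{def}(y)\le\Lambda\Psi+4\eta\kappa(\theta^\circ)\le33\Lambda\Psi+120\Psi\le40\Lambda\Psi.$$
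On the other hand, (6) and (8) give
$$G(y^+)-G(y)\ge\frac\Psi2-4\rho N\ge\frac\Psi4\ge\max\Bigl\{\frac{\operatorname{def}(y)}{160\Lambda},\ \frac\varepsilon{8\Lambda}\Bigr\}.$$
In particular, the hypotheses of Step 2 persist in the next round.

After $K-1$ failed tests, the deficit is at most $(R/3)e^{-(K-1)/(160\Lambda)}<\varepsilon/(8\Lambda)$. One more failure would make it negative, although $y^+\in Y_{2\eta}$. Hence some test passes.

**Step 6: total cost.** We have $K=O(\ell^2)$, $\beta=O(\ell^3/\eta)$ and $\beta R=O(n\ell^4)$. By Theorem 3.4, a stage uses $O(n\ell^{10}/\sqrt\eta)$ steps. Summing over $\eta>\varepsilon/8$ bounds the cost of one attempt, whether or not it succeeds.

An attempt makes $O(\ell^3)$ calls to Algorithm 2. Given that the earlier calls succeeded, each fails with probability at most $N^{-8}$. The expected number of attempts is thus at most $2$. Section 3.3 converts steps into operations. $\square$

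### 7.2 Proof of Theorem 3.3

**Step 1: a quadratic upper bound.** The definitions give
$$\omega_iH_i\ge8\bigl[\beta(\sigma_i+r_i)+v_i^{-2}\bigr],\qquad e_i\pi_i\le v_i^{-1}+|f_i|.$$
If $v_i\ge1/2$, then $\beta/v_i\le2\beta\sigma_i$. If $v_i<1/2$, then $\beta/v_i\le\beta^2/4+v_i^{-2}\le\beta\sigma_i+v_i^{-2}$. Since $|f_i|$ and $f_i^2$ are at most $\sigma_i$, we obtain
$$\frac{e_i\pi_i}{\omega_iH_i}\le\frac1\beta,\qquad \frac{(e_i\pi_i)^2}{\omega_iH_i}\le\frac14. \tag{11}$$

Call a vector $\delta$ *admissible* if it has at most one positive and at most one negative entry, and $-v_i/2\le\delta_i\le1/\beta$ for all $i$. For such $\delta$, we have $\beta(B^\top\delta)_j\le1$ and $(B^\top\delta)_j^2\le\sum_iB_{ij}\delta_i^2$. Use $e^z\le1+z+z^2$ for $z\le1$ and $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$. The resulting coefficient of $\delta_i^2$ is $v_i^{-2}+\beta/2+\beta r_i$, so
$$Q(v+\delta)\le Q(v)+\sum_i\bigl[\nabla_i\delta_i+\tfrac12\omega_iH_i\delta_i^2\bigr]. \tag{12}$$

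**Step 2: the expected decrease.** The single move $\delta_i$ at $i$ is feasible, and it is admissible by (11). By (12), it decreases $Q$ by at least $\alpha_i/(2\omega_i)$, where $\alpha_i=\omega_i|\nabla_i\delta_i|$ satisfies
$$\alpha_i\ge\begin{cases}\min\{\nabla_i^2/H_i,\ \nabla_iv_i\},&\nabla_i\ge0,\\ \min\{p_i\pi_i^2,\ \pi_iS_{E(i)}\},&\nabla_i<0.\end{cases} \tag{13}$$

An exchange preserves the group sum and is symmetric in $i,i'$. Suppose $\pi_i>\pi_{i'}$. Then $0<\chi\le\pi_ip_i/\omega_i$, so $\delta_i\le1/\beta$ by (11). Also
$$\frac{\delta_{i'}^2}{v_{i'}^2}\le\frac{\omega_{i'}\chi^2}{p_{i'}}\le\chi(\pi_i-\pi_{i'})\le\frac{\pi_i^2p_i}{\omega_i}\le\frac14.$$
The exchange is thus admissible and feasible. Since $\nabla_i=-e_i\pi_i$ and $\nabla_{i'}\ge-e_{i'}\pi_{i'}$, (12) gives a decrease of at least $\chi(\pi_i-\pi_{i'})/2$.

Put $W=\sum_i\omega_i$, $p_E=\sum_{i\in E}p_i$ and $\bar\pi_E=\sum_{i\in E}p_i\pi_i/p_E$. An unordered pair $\{i,i'\}\subseteq E$ is selected with probability $(\omega_ip_{i'}+\omega_{i'}p_i)/(2Wp_E)$. Its contribution to the expected decrease is at least $p_ip_{i'}(\pi_i-\pi_{i'})^2/(4Wp_E)$. Summing over all moves gives
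$$\mathbb E[Q(v)-Q(v^+)]\ge\frac\Xi{4W},\qquad \Xi=\sum_i\bigl[\alpha_i+p_i(\pi_i-\bar\pi_{E(i)})^2\bigr]. \tag{14}$$

**Step 3: $Q(v)-Q_*\le9\Xi$.** For any numbers $\nu_E\ge0$, convexity of $P$ and the group constraints give
$$Q(v)-Q_*\le\sum_E\Bigl[\nu_ES_E+\sum_{i\in E}\Delta_i(\nu_E)\Bigr], \tag{15}$$
where
$$\Delta_i(\nu)=\sup_{\delta>-v_i}\bigl\{-(\nabla_i+\nu e_i)\delta-\beta\delta^2/2-h(1+\delta/v_i)\bigr\}.$$
We claim that
$$\Delta_i(\nu)\le\alpha_i+8p_i(\pi_i-\nu)^2\qquad(\nu\ge0). \tag{16}$$
Write $g=\nabla_i+\nu e_i$. When $\nabla_i<0$, we have $g^2/H_i=p_i(\pi_i-\nu)^2$.

*Case $g\ge0$.* Only $\delta\le0$ matters, and there $h(1+\delta/v_i)\ge\delta^2/(2v_i^2)$. Hence
$$\Delta_i\le\sup_{0\le x\le v_i}\{gx-H_ix^2/2\}\le g^2/(2H_i).$$
This proves (16) if $\nabla_i<0$. If $\nabla_i\ge0$, split the expression in the supremum into $\nabla_ix-H_ix^2/4$ and $\nu e_ix-H_ix^2/4$. By (13), these are at most $\alpha_i$ and $p_i\nu^2$. Since $\pi_i=0$, (16) follows.

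*Case $g<0$.* Only $\delta\ge0$ matters. Dropping $h$ gives $\Delta_i\le g^2/(2\beta)$. For a second bound, put $z=|g|v_i$. If $z\le1/2$, dropping the quadratic term gives $\Delta_i\le-z-\log(1-z)\le z^2$. If $z>1/2$, use $-g\le1/v_i+|f_i|$ and $\log(1+\delta/v_i)\le\log_+(1/v_i)+\delta$ to get
$$\Delta_i\le\log_+\frac1{v_i}+\frac{(1+|f_i|)^2}{2\beta}\le\sigma_i\le4\sigma_iz^2.$$
Thus $\Delta_i\le4g^2\min\{1/\beta,\sigma_iv_i^2\}\le8g^2/H_i$, which proves (16).

We now choose $\nu_E$. If $\bar\pi_E=0$, take $\nu_E=0$. Otherwise let $I=\{i\in E:\pi_i\ge\bar\pi_E/2\}$.

- If some $i\in I$ has $\alpha_i\ge\pi_iS_E$, take $\nu_E=\bar\pi_E$. Then $\nu_ES_E\le2\alpha_i$.
- Otherwise take $\nu_E=0$. By (13), $p_i\pi_i^2\le\alpha_i$ on $I$, while $\pi_i\le|\pi_i-\bar\pi_E|$ on $E\setminus I$.

In each case, (16) bounds the contribution of $E$ to (15) by nine times its contribution to $\Xi$.

**Step 4: the total weight.** The hypothesis $Q(v)\le F_*+4R$ and strong convexity give
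$$(\beta-1)\|v-\bar v\|^2\le8R,\qquad \|v-v_*\|^2\le8R,\qquad \|\mathbf 1-v_*\|^2\le2R.$$
Also $\sum_i\log_+(1/v_i)\le F(v)+n/2\le1+4R+n/2$. Hence $\sum_i\sigma_i=O(n+\beta R)$.

By convexity, $1\ge P(\mathbf 1)\ge r^\top(\mathbf 1-v)$, so $\sum_ir_i\le1+\sum_ir_iv_i$. Note that $v_i^2\le2\sigma_i$.

We next check that $\nabla_iv_i\le\beta\alpha_i+\sigma_i$. This is clear if $\nabla_iv_i\le\alpha_i$. Otherwise $\nabla_i>0$, and (13) gives $\alpha_i\ge\nabla_i^2/H_i$. Then
$$\nabla_iv_i\le\frac{\beta\nabla_i^2}{H_i}+\frac{H_iv_i^2}{4\beta}\le\beta\alpha_i+\sigma_i.$$
It follows that $r_iv_i=\nabla_iv_i+1-f_iv_i\le\beta\alpha_i+4\sigma_i$. For an absolute constant $C_1$, therefore,
$$W\le C_1(n+\beta R)+8\beta\Xi.$$

Substitute this bound into (14). The resulting lower bound is increasing in $\Xi$, and $\Xi\ge(Q(v)-Q_*)/9$. Since $Q(v)-Q_*\le4R$, the expected decrease is at least $(Q(v)-Q_*)/(C_0(n+\beta R))$. $\square$

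### 7.3 Proof of Theorem 3.4

Let
$$\Phi_t=F(v^t)-F_*+\tfrac18\|z^t-v_*\|^2,$$
so that $\Phi_0\le5R/4$. Suppose inductively that $\Phi_t\le2R$. Since $(\beta-1)\tau^2=1/4$, strong convexity gives
$$Q(v^t)-F_*\le F(v^t)-F_*+\tfrac18\|z^t-v^t\|^2\le2\Phi_t\le4R.$$
Theorem 3.3 thus applies throughout iteration $t$. By Markov's inequality, $Q(v^{t+1})\le Q_*+\zeta$ except with conditional probability at most $\xi/K_0$. Assume that this bound holds.

Let $v^\dagger$ minimize the $\beta$-strongly convex function $Q$ on $\mathcal K$. Then $\|v^{t+1}-v^\dagger\|^2\le2\zeta/\beta$. Young's inequality gives
$$\beta\|x-v^\dagger\|^2\ge(\beta-1)\|x-v^{t+1}\|^2-\beta(\beta-1)\|v^{t+1}-v^\dagger\|^2.$$
Hence, for every $x\in\mathcal K$,
$$F(v^{t+1})+\tfrac{\beta-1}2\|x-v^{t+1}\|^2\le F(x)+\tfrac{\beta-1}2\|x-\bar v\|^2+\beta\zeta. \tag{17}$$

Take $x=(1-\tau)v^t+\tau v_*$. Then $x-v^{t+1}=\tau(v_*-z^{t+1})$, and
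$$\begin{aligned}\|x-\bar v\|^2&\le\tau^2\bigl[(1-\tau)\|v_*-z^t\|^2+\tau\|v_*-v^t\|^2\bigr],\\ F(x)&\le(1-\tau)F(v^t)+\tau F_*-\tfrac{\tau(1-\tau)}2\|v^t-v_*\|^2.\end{aligned}$$
Since $\tau\le1/2$, substituting these into (17) yields $\Phi_{t+1}\le(1-\tau)\Phi_t+\beta\zeta$. Consequently,
$$\Phi_{t+1}\le\tfrac54R(1-\tau)^{t+1}+\xi/2\le2R,$$
which closes the induction.

A union bound shows that $F(v^{K_0})-F_*\le\Phi_{K_0}\le\xi$ with probability at least $1-\xi$. The step count follows from the parameters of Algorithm 2. $\square$
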